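# A Short Proof of the Sharp Minimax Regret with Unbounded Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider the prediction of $T$ binary labels under logarithmic loss against the experts $p(\langle w,x\rangle)$, $\|w\|\le R$, with features drawn uniformly from the unit ball of $\mathbb R^d$ and shown in advance. Drmota, Jacquet and Szpankowski (2026) used Fourier analysis to show that the average minimax regret is
$$\tfrac d2\log T+\max\{0,\tfrac{d-2}{2}\}\log R+O(\log\log T)$$
for logistic-like and probit links and $R=O(T/\log^{4.5}T)$. We give a short elementary proof that treats all these links and all dimensions at once. A tangent-plane inequality bounds the mean of the Shtarkov sum, and the Cauchy–Schwarz inequality bounds the mean of its reciprocal. The argument needs weaker assumptions and reduces the error to $O(1)$ for $d\ne2$. A brief appendix extends the formula to all $1\le R\le\infty$.

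## 1 Introduction

For a regular $d$-parameter family with a fixed compact parameter set, the minimax regret under logarithmic loss is $\frac d2\log T+O(1)$ (Rissanen, 1996). If the parameter set grows with $T$, the bounded term may become as large as the leading one. For generalized linear experts this effect was determined by Drmota, Jacquet and Szpankowski (2026), cited below as [DJS]. Their proof writes a regularized Shtarkov sum as an oscillatory integral in $2d$ variables, evaluates its first two moments, and then removes the regularization. The probit link requires a second set of estimates. We show that their main theorem can be obtained without these steps.

We first fix the setting. The learner knows the features $x^T=(x_1,\dots,x_T)$. In round $t$ it announces a distribution for the label $y_t\in\{-1,1\}$, and its loss is minus the logarithm of the probability given to the label that occurs. For a link function $p$ with $p(u)+p(-u)=1$, the expert with weight $w\in\mathbb R^d$ gives the label sequence $y^T$ the probability
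$$P_w(y^T)=\prod_{t=1}^T p(y_t\langle w,x_t\rangle).$$
The fixed design minimax regret $r_T^R(x^T)$ is the least excess loss over the best expert with $\|w\|\le R$ that the learner can guarantee for all $y^T$. The Shtarkov sum of a set $U\subseteq\mathbb R^d$ is
$$S(U)=\sum_{y^T}\sup_{w\in U}P_w(y^T),\qquad S_R=S(\{w:\|w\|\le R\}).$$
It is monotone and subadditive in $U$. The only result we use from the literature is Shtarkov's identity $r_T^R(x^T)=\log S_R$ (Shtarkov, 1987; Cesa-Bianchi and Lugosi, 2006, Theorem 9.1). For random features the average regret is therefore
$$\bar r_T^R=\mathbb E[\log S_R].$$

**Summary of contributions.**

1. We prove Theorem 1 of [DJS] by bounding the two outer terms of Jensen's inequality
$$-\log\mathbb E[1/S_R]\le \bar r_T^R\le\log\mathbb E[S_R].\tag{1}$$
No concentration estimate for $S_R$ is needed.
2. One first-order condition on $p$ covers both the logistic-like links of [DJS] and the probit link. The error term becomes $O(1)$ for $d\neq2$.
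3. Appendix A, which the main proof does not use, treats all remaining radii.

We do not recover the exact leading constant that [DJS] also compute for the regularized sum. That constant is not part of their Theorem 1.

**Related work.** The Fourier method of [DJS] comes from Drmota et al. (2025), who treated the logistic link with $R=O(T^{1/4})$. We know of no other proof of the theorem. Drmota et al. (2026) studied the regime $R\ge T$. Bounds for arbitrary designs that do not depend on $R$ appear in Qian et al. (2024) and Chardon et al. (2026).

Several of our ingredients are borrowed. Splitting a Shtarkov sum into cells at the Fisher scale is classical (Rissanen, 1996). The shape of our cells is dictated by the eigenvalues of the Fisher matrix found by Drmota et al. (2025) and [DJS], which have order $\|w\|^{-3}$ along $w$ and $\|w\|^{-1}$ across it. The same anisotropy governs estimation under Gaussian design (Kuchelmeister and van de Geer, 2023; Hsu and Mazumdar, 2023; Chardon et al., 2024). The factorization (8) below is a real-exponent counterpart of the one that [DJS] use for the characteristic function of the score. Inequality (9) is a version of the Hellinger bound of Haussler and Opper (1997). It is also a case of the monotonicity of Sibson's information in its order (Sibson, 1969; Verdú, 2015). We prove everything we need from these sources.

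## 2 Main result

The dimension $d\ge1$ is fixed, and $X,X_1,\dots,X_T$ are independent and uniform on the Euclidean unit ball $B_d$. The letters $c,C$ denote positive constants that may change from line to line. They, and all implied constants, depend only on $d$ and $p$. We make the following assumption on the link.

**(G)** The function $p:\mathbb R\to(0,1)$ satisfies $p(u)+p(-u)=1$. The loss $\psi(u)=-\log p(-u)$ is convex and continuously differentiable, $\kappa:=\psi'(0)>0$, and for some $K\ge1$
$$(1+u)\,\psi'(u)\le K\psi(u)\qquad(u\ge0).\tag{2}$$

In [DJS] the link is either the standard normal distribution function $\Phi$ or satisfies their hypothesis **(H)**. The latter asks for the same symmetry and for convexity of $-\log p$, with bounded first and second derivatives. It also requires $(u(\log p)'(u))'$ to have a positive limit at $-\infty$, a prescribed decay at $+\infty$, and finitely many zeros, all simple. Lemma 4 shows that (G) holds in both cases.

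**Theorem 1.** *Let $p$ satisfy (G). In particular, $p$ may be $\Phi$ or any link satisfying (H). As $T\to\infty$, uniformly for $1\le R\le T/\log^2T$,*
$$\bar r_T^R=\frac d2\log T+\max\Big\{0,\frac{d-2}{2}\Big\}\log R+\begin{cases}O(1),&d\ne2,\\ O(\log\log T),&d=2.\end{cases}\tag{3}$$

This range contains the range $R=O(T/\log^{4.5}T)$ of [DJS]. One version of that paper prints the coefficient $\frac{d-2}{2}$ without the maximum. The two forms agree for $d\ge2$. For $d=1$ the maximum, which the arXiv version includes, is necessary because the regret cannot decrease with $R$.

The theorem rests on two propositions, one for each side of (1). Both assume (G) and are proved in Section 3.

**Proposition 2.** *There is a constant $c_0\in(0,1)$ such that for $1\le R\le c_0T$,*
$$\mathbb E[S_R]\le C\cdot\begin{cases}T^{1/2},&d=1,\\ T\log(2R),&d=2,\\ T^{d/2}R^{(d-2)/2},&d\ge3.\end{cases}$$

**Proposition 3.** *For $1\le R<\infty$,*
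$$\mathbb E[1/S_R]\le C\,T^{-d/2}R^{-(d-2)/2}+e^{-cT/R}.$$

*Proof of Theorem 1.* The upper bound follows from (1) and Proposition 2. For $R\le T/\log^2T$ we have $e^{-cT/R}\le e^{-c\log^2T}\le CT^{-d}$, so the second term in Proposition 3 is absorbed by the first. Then (1) gives
$$\bar r_T^R\ge\frac d2\log T+\frac{d-2}2\log R-C.$$
This is the required lower bound for $d\ge2$. For $d=1$, apply it with radius $1$ and use $\bar r_T^R\ge\bar r_T^1$. $\square$

## 3 Analysis and preliminary results

### 3.1 The link function

If $p(u)+p(-u)=1$ and $\psi$ is convex and differentiable, then $p'$ is even, and for all real $u$
$$\psi(u)\ge\log2+\kappa u,\qquad p'(u)=\psi'(|u|)\,e^{-\psi(|u|)}.\tag{4}$$

**Lemma 4.** *Every link satisfying (H) satisfies (G), and so does $\Phi$.*

*Proof.* Under (H), the positive limit at $-\infty$ forces $u(\log p)'(u)\to-\infty$ as $u\to-\infty$. Since $p'$ is even, $p'(u)>0$ for large $|u|$. As $(\log p)'$ is nonincreasing, $\kappa=(\log p)'(0)>0$. Now (2) follows from (4) and the boundedness of $\psi'$.

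For $p=\Phi$ we have
$$\frac1{\psi'(u)}=\frac{\Phi(-u)}{\Phi'(u)}=\int_0^\infty e^{-us-s^2/2}\,ds .$$
The integral is positive and decreasing in $u$, so $\kappa>0$ and $\psi$ is convex. For $u\ge0$ it is at most $\sqrt{\pi/2}$, which gives $\psi(u)\ge\log2+u^2/2$. Restricting it to $s\le1/(1+u)$ gives $\psi'(u)\le e(1+u)$. These two bounds imply (2). $\square$

From now on we assume (G). By (4), $p'$ is continuous and positive. Thus $p$ is increasing and $p'\ge c$ on $[-2,2]$, so
$$|p(a+b)-p(a)|\ge c\min\{1,|b|\}\qquad(|a|\le1,\ b\in\mathbb R).\tag{5}$$
Also, the projection of $X$ on any unit vector has the same bounded density, so
$$\mathbb E\big[e^{-\kappa|\langle v,X\rangle|/4}\big]\le\frac{C}{\max\{1,\|v\|\}}\qquad(v\in\mathbb R^d).\tag{6}$$

### 3.2 The Shtarkov sum of one cell

For $v\in\mathbb R^d$ and $\eta>0$ define the cell
$$Q(v,\eta)=\{v+sv+z:\ (s,z)\in[-\eta,\eta]\times[-\eta,\eta]^d\}.$$

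**Lemma 5.** *If $\eta\le\eta_0:=1/(2K\sqrt d)$, then*
$$\mathbb E[S(Q(v,\eta))]\le2^{d+1}\exp\Big(\frac{C\eta^2T}{\max\{1,\|v\|\}}\Big).\tag{7}$$

*Proof.* The function $w\mapsto\log P_w(y^T)$ is concave, so it lies below its tangent plane at $v$. A linear function on a cube is largest at a corner. Hence
$$\sup_{w\in Q(v,\eta)}P_w(y^T)\le\sum_h P_v(y^T)\,e^{\langle\nabla\log P_v(y^T),\,h\rangle},$$
where $h=sv+z$ and $(s,z)$ runs over the $2^{d+1}$ corners. Each term on the right is a product over $t$. Summing over $y^T$ and using the independence of the features, we get
$$\mathbb E[S(Q(v,\eta))]\le\sum_h\big(\mathbb E[F_h(X)]\big)^T,\qquad F_h(x)=\sum_{y=\pm1}p(ya)\,e^{Z_y},\tag{8}$$
where $a=\langle v,x\rangle$, $b=\langle h,x\rangle$ and $Z_y=y\,b\,p'(a)/p(ya)$.

Fix $x\in B_d$, and put $L=\psi(|a|)$ and $\delta=K\sqrt d\,\eta\le\frac12$. Since $|b|\le\sqrt d\,\eta\,(1+|a|)$, relations (2) and (4) give
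$$|b|\,p'(a)\le\delta Le^{-L}.$$
Moreover $p(\pm a)\ge p(-|a|)=e^{-L}$. Therefore
$$\sum_y p(ya)Z_y=0,\qquad |Z_y|\le L/2,\qquad\sum_y p(ya)Z_y^2\le2\delta^2L^2e^{-L}.$$
The inequality $e^Z\le1+Z+\frac12Z^2e^{|Z|}$ now yields
$$F_h(x)\le1+\delta^2L^2e^{-L/2}\le1+C\eta^2e^{-L/4}\le1+C\eta^2e^{-\kappa|a|/4},$$
where the last step uses (4). By (6), $\mathbb E[F_h(X)]\le1+C\eta^2/\max\{1,\|v\|\}$. Substituting this into (8) proves (7). $\square$

### 3.3 Proof of Proposition 2

We cover the ball of radius $R$ by cells for which the bound (7) is a constant, and count them. By comparing volumes, for $\eta\le\rho$ the ball of radius $\rho$ has an $\eta$-net of at most $C(\rho/\eta)^d$ points, and its boundary sphere has one of at most $C(\rho/\eta)^{d-1}$ points.

Set
$$c_0=\eta_0^2/16,\qquad\rho_k=T/k^2,\qquad m=\lfloor\sqrt{T/R}\rfloor,\qquad n=\lfloor\sqrt T\rfloor.$$
Then $n\ge m\ge\frac12\sqrt{T/R}\ge2/\eta_0$, so every cell below has $\eta\le\eta_0$. Since $\rho_m\ge R$ and $\rho_n\ge1>\rho_{n+1}$, it suffices to cover the unit ball and the shells $\rho_{k+1}\le\|w\|\le\rho_k$ for $m\le k\le n$.

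The unit ball is covered by $CT^{d/2}$ cells with $\eta=T^{-1/2}$. For these cells the bound (7) is at most a constant.

For the $k$th shell take $\eta=2/k$ and an $\eta$-net of the sphere of radius $\rho_k$ with at most $C(T/k)^{d-1}$ points. A point of the shell has the form $w=(1-s)w'$, where
$$\|w'\|=\rho_k,\qquad 0\le s\le1-\frac{k^2}{(k+1)^2}\le\eta.$$
If $v$ is a net point within distance $\eta$ of $w'$, then $w=v-sv+(1-s)(w'-v)\in Q(v,\eta)$. Here $\eta^2T/\|v\|=4$, so the bound (7) is again a constant.

By subadditivity,
$$\mathbb E[S_R]\le CT^{d/2}+C\sum_{k=m}^n(T/k)^{d-1}.$$
For $d=1$ the sum is at most $\sqrt T$. For $d=2$ it is at most $T(1+\log(n/m))\le CT\log(2R)$. For $d\ge3$ it is at most $CT^{d-1}m^{2-d}\le CT^{d/2}R^{(d-2)/2}$. $\square$

### 3.4 Proof of Proposition 3

Let $\pi$ be the uniform distribution on $\{\|w\|\le R\}$, and put $M(y^T)=\sup_{\|w\|\le R}P_w(y^T)$. On this ball $P_w\le\sqrt{MP_w}$, so the Cauchy–Schwarz inequality gives
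$$1\le\Big(\sum_{y^T}\sqrt{M}\int\sqrt{P_w}\,d\pi(w)\Big)^2\le S_R\iint\sum_{y^T}\sqrt{P_vP_w}\;d\pi(v)\,d\pi(w).\tag{9}$$
The last sum is a product over $t$. With $\alpha=p(\langle v,X_t\rangle)$ and $\beta=p(\langle w,X_t\rangle)$, its $t$th factor is
$$1-\tfrac12\big(\sqrt\alpha-\sqrt\beta\big)^2-\tfrac12\big(\sqrt{1-\alpha}-\sqrt{1-\beta}\big)^2\le1-\tfrac14(\alpha-\beta)^2 .$$
Dividing (9) by $S_R$ and averaging over the independent features, we obtain
$$\mathbb E[1/S_R]\le\iint e^{-TD(v,w)/4}\,d\pi(v)\,d\pi(w),\qquad D(v,w)=\mathbb E\big[(p(\langle v,X\rangle)-p(\langle w,X\rangle))^2\big].\tag{10}$$

Fix $v$ with $0<\|v\|\le R$. Let $A$ be the symmetric linear map that sends $v$ to $v/R$ and fixes $v^\perp$. Then $AB_d\subseteq B_d$, $\det A=1/R$ and $\|Av\|\le1$. Put $z=A(w-v)$. Restricting the integral that defines $D$ to $AB_d$, changing variables, and applying (5), we find
$$D(v,w)\ge\frac1R\,D(Av,Aw)\ge\frac cR\,\mathbb E\big[\min\{1,\langle z,X\rangle^2\}\big]\ge\frac cR\min\{1,\|z\|^2\}.\tag{11}$$
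The last step holds because $\min\{1,\langle z,x\rangle^2\}\ge\min\{1,\|z\|^2\}\,\langle z/\|z\|,x\rangle^2$ for $x\in B_d$ and $z\ne0$.

Finally, $\pi$ has density at most $CR^{-d}$ and $dw=R\,dz$. Hence
$$\int e^{-TD(v,w)/4}\,d\pi(w)\le e^{-cT/R}+CR^{1-d}\int_{\mathbb R^d}e^{-cT\|z\|^2/R}\,dz\le e^{-cT/R}+CR^{1-d}\Big(\frac RT\Big)^{d/2}.\tag{12}$$
The last term equals $CT^{-d/2}R^{-(d-2)/2}$. Integrating over $v$ proves the proposition. $\square$

## AI disclosure

This paper and its proofs were produced by Claude, an AI model developed by Anthropic.

## A The remaining radii

One more estimate on each side removes the restriction on $R$.

**Theorem 6.** *Under (G), formula (3) holds uniformly for $1\le R\le\infty$ once $\log R$ is replaced by $\log\min\{R,T\}$.*

In particular, for $d\ge3$ and $R\ge T$ the average regret is $(d-1)\log T+O(1)$. For this design, the plateau $d\log T$ quoted in [DJS] is thus accurate only to first order in $d$.

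*Proof of the upper bound.* Put $\rho=c_0T$ and assume $\rho\ge1$. By Proposition 2 it is enough to show that $\mathbb E[S(\{\|w\|\ge\rho\})]\le CT^{d-1}$. The set $\{\|w\|\ge\rho\}$ is covered by $CT^{d-1}$ truncated cones
$$U_\theta=\{r\theta':\ r\ge\rho,\ \|\theta'\|=1,\ \|\theta'-\theta\|\le1/\rho\},\qquad\|\theta\|=1.$$
Let $x\in B_d$ and $a=\langle\rho\theta,x\rangle$. If $|a|\ge1$, the label $y=-\operatorname{sign}a$ satisfies $y\langle w,x\rangle\le1-|a|$ for all $w\in U_\theta$. By (4),
$$\sum_{y=\pm1}\sup_{w\in U_\theta}p(y\langle w,x\rangle)\le1+e^{\kappa(1-|a|)}.$$
This also holds for $|a|<1$, since the right side then exceeds $2$. Taking the supremum separately in each round and using (6), we get $\mathbb E[S(U_\theta)]\le(1+C/\rho)^T\le C$. Summing over the cones gives the claim.

*Proof of the lower bound.* Since $\bar r_T^R$ is nondecreasing in $R$, Theorem 1 with $R=1$ settles $d\le2$, and for $d\ge3$ we may assume $R\le T$. We sharpen (11) for large $z$. Choose orthonormal coordinates in which $v=\|v\|e_1$ and $w=w_1e_1+w_2e_2$, with $|w_1|\le R$ and $0\le w_2\le R$. Then $\|z\|\le2+w_2$.

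Suppose $\|z\|\ge4$, so that $w_2\ge\|z\|/2\ge2$. The event
$$-\frac{w_2}{4R}\le\langle e_1,X\rangle\le0,\qquad\langle e_2,X\rangle\ge\frac12$$
has probability at least $cw_2/R$. On it $\langle v,X\rangle\le0$ and $\langle w,X\rangle\ge w_2/4\ge\frac12$. Since $p(\frac12)>p(0)$, it follows that $D(v,w)\ge c\|z\|/R$.

If $\|z\|\le4$, then (11) gives $D(v,w)\ge c\|z\|^2/R$. We may therefore replace (12) by
$$\int e^{-TD(v,w)/4}\,d\pi(w)\le CR^{1-d}\int_{\mathbb R^d}\big(e^{-cT\|z\|^2/R}+e^{-cT\|z\|/R}\big)\,dz\le CR^{1-d}\Big(\frac RT\Big)^{d/2},$$
where we used $(R/T)^d\le(R/T)^{d/2}$. Together with (10) and (1), this gives the lower bound. $\square$
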